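# Cross-Validated Series Quantile Estimators with Nearly as Many Folds and Terms as Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider series quantile regression in which the number of terms is chosen by $V$-fold cross-validation and the estimator is refitted on all $n$ observations. The known oracle inequality for its excess check loss needs $V$ to be negligible relative to the smallest candidate dimension. For splines, it also needs every candidate dimension to be below $\sqrt n$. We prove the inequality, with the same constant $C_V$, for $V=o(n/\log^7n)$ folds of comparable size and, simultaneously, dimensions $o(n/\log^6n)$. These ranges apply to bases whose maximal leverage is of the order of the dimension, and we give a corresponding condition for other bases.

No smoothness of the quantile function is needed. It suffices that this function is bounded, that the conditional density is bounded and is uniformly positive and continuous at the quantile, and that $n$ times the oracle risk grows faster than $\log^3V$. The estimator is then asymptotically optimal whenever $V\to\infty$. For a fixed number of equal folds, the constant $C_V$ cannot be lowered, but a corrected criterion attains the constant one. For $V=n$, the inequality fails under some rules for choosing among tied minimizers.

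## 1 Introduction

The accuracy of a series estimator of a conditional quantile function depends on its number of terms, which is usually chosen by cross-validation. This paper asks how many folds and how many terms that procedure can tolerate. The model is
$$Y=h_0(X)+u,\qquad \Pr(u\le0\mid X)=\tau\in(0,1).\tag{1.1}$$
Let $\psi(u)=\tau-1\{u\le0\}$, $\rho_\tau(u)=\psi(u)u$ and $\rho_{\tau,i}(h)=\rho_\tau(Y_i-h(X_i))$. Let $\mathcal H_k$ be the span of a vector $P_k$ of $k$ approximating functions. The series estimator $\hat h_k$ minimizes $L_n(h)=n^{-1}\sum_i\rho_{\tau,i}(h)$ over $\mathcal H_k$. We measure accuracy by the excess risk $\Delta(h)=E[\rho_{\tau,i}(h)-\rho_{\tau,i}(h_0)]$, computed with $h$ held fixed.

For least squares criteria, the optimality of cross-validation and its corrected versions is studied by Li (1987), Andrews (1991), Arlot (2008), Arlot and Lerasle (2016), and Navarro and Saumard (2017). The oracle inequalities of van der Vaart, Dudoit and van der Laan (2006) cover general losses. However, they concern the training-sample estimators, and their remainders grow as the folds shrink. Stability methods can handle small folds. For example, Zou, Rahnama Rad and Maleki (2026) verify stability for smooth, strongly convex criteria. The check loss has neither property. For quantile regression of growing dimension, Belloni et al. (2019) develop the estimation theory, and Giessing and He (2019) study the estimation of predictive risk.

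To define the procedure, partition $I=\{1,\dots,n\}$ into $V\ge2$ folds $I_j$ of sizes $n_j$. Put $I_{-j}=I\setminus I_j$ and $n_{-j}=n-n_j$. Let $\hat h_{-j,k}$ minimize $\sum_{i\in I_{-j}}\rho_{\tau,i}(h)$ over $\mathcal H_k$. Minimizers need not be unique, and we allow any measurable choice based on the training sample. Given a finite set $\mathcal K$ of dimensions, let
$$\hat k_V\in\arg\min_{k\in\mathcal K}CV(k),\qquad CV(k)=\frac1V\sum_{j=1}^V\frac1{n_j}\sum_{i\in I_j}\rho_{\tau,i}(\hat h_{-j,k}).\tag{1.2}$$

The closest earlier work is the source paper [S]. It proves
$$\frac{\Delta(\hat h_{\hat k_V})}{\min_{k\in\mathcal K}\Delta(\hat h_k)}\le C_V+o_p(1),\qquad C_V=\frac nV\sum_{j=1}^V\frac1{n_{-j}}.\tag{1.3}$$
We know of no stronger result for this estimator. Our main theorem establishes (1.3) under much weaker conditions. For splines and trigonometric series, the two sets of sufficient conditions compare as follows.

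| | [S] | This paper |
|---|---|---|
| Number of folds | $o(\min\mathcal K)$ | $o(n/\log^7n)$ |
| Largest dimension | $o(n^{1/2}/\log^{5/2}n)$ | $o(n/\log^6n)$ |
| Nonparametric regime | $\min\mathcal K\gg V$ | $n\times$ oracle risk $\gg\log^3V$ |
| Quantile function | uniformly approximable, with $L_2$ rate $k^{-\gamma}$, $\gamma>1/2$ | bounded |
| Regularity of the error density | two bounded derivatives | continuous at $0$, uniformly in $x$ |

The difficulty is that one fold estimates an excess risk $R$ with error of order $\sqrt{RV/n}$. Once $V$ exceeds $nR$, this error exceeds $R$, so the folds cannot be analyzed separately.

We compare fits along a dyadic hierarchy of merged folds, a device taken from Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020). For splines, this handles folds somewhat larger than $k$. For smaller folds, we split each loss increment into a clipped part and a remainder. The clipped part concentrates within a fold. The remainder can only decrease when the validation observation is returned to the training sample, and exchangeability then controls it. This gives only a lower bound on $CV(k)$, which turns out to be enough. The underlying monotonicity of empirical risk minimizers is classical (see Kearns and Ron, 1999).

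Section 2 states the main results. Section 3 gives two examples that limit further improvement, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We write $\ell=\log n$. The norms $\|\cdot\|_q$ are taken under the law of $X$, and $\|\cdot\|_\infty$ is the supremum norm. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The number $y$ clipped to $[-t,t]$ is $[y]_t$. The set $\mathcal K$, the number $V$ and the folds may depend on $n$.

## 2 The V-fold Cross-Validated Quantile Estimator

Let $h_{0,k}$ minimize $\Delta$ over $\mathcal H_k$. Let $f(\cdot\mid x)$ be the conditional density of $u$, and put $f_0(x)=f(0\mid x)$. Define
$$Q_k=E[P_kP_k'],\qquad J_k=E[f_0P_kP_k'],\qquad \xi_k=\sup_x\|Q_k^{-1/2}P_k(x)\|.$$
The maximal leverage $\xi_k^2$ is at least $k$. With $b_k=\Delta(h_{0,k})$ and $v_k=\frac12\tau(1-\tau)\operatorname{tr}(J_k^{-1}Q_k)$, the two risk approximations introduced in [S] are
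$$R_n(k)=b_k+v_k/n,\qquad R_{n,V}(k)=b_k+C_Vv_k/n.$$

**Assumption 2.1.**

(i) The data are i.i.d. from (1.1), and $E|h_0(X)|<\infty$.

(ii) $f$ is bounded, $f_0$ is bounded away from zero, and $\varpi(\eta)=\sup_{x,|u|\le\eta}|f(u\mid x)-f_0(x)|\to0$ as $\eta\to0$.

(iii) Each $Q_k$ is nonsingular.

(iv) At least one of the following holds over $k\in\mathcal K$, for a fixed constant $C$:

- (a) the spaces $\mathcal H_k$ are nested;
- (b) $h_0$ is bounded and $\xi_k^2\le Ck$;
- (c) $\|h_{0,k}-h_0\|_\infty\le C$.

Alternative (a) covers power and trigonometric series. Alternative (b) covers splines with equally spaced knots when the density of $X$ is bounded away from zero and infinity. Neither requires $\mathcal H_k$ to approximate $h_0$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, $\max_{k\in\mathcal K}\xi_k^2\ell^2=o(n)$ and $n\min_{k\in\mathcal K}R_n(k)\to\infty$. Then*
$$\max_{k\in\mathcal K}\left|\frac{\Delta(\hat h_k)}{R_n(k)}-1\right|=o_p(1),\qquad \max_{k\in\mathcal K}\frac{|L_n(\hat h_k)-L_n(h_{0,k})+v_k/n|}{R_n(k)}=o_p(1).$$

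**Remark 2.1.** The first statement is proved in [S] under $k\xi_k^2\ell^5=o(n)$ and uniform approximation conditions, which make $\hat h_k$ uniformly consistent. Theorem 2.1 removes the factor $k$, and its proof does not use uniform consistency.

**Assumption 2.2.**

(i) The folds are nonrandom, and $n_{j_1}/n_{j_2}\ge c_0$ for all $j_1,j_2$ and a fixed $c_0>0$.

(ii) $\max_{k\in\mathcal K}\ \xi_k^2\min\{V\ell^3,\ \ell^6+V\ell^7/k\}=o(n)$.

(iii) $n\min_{k\in\mathcal K}R_n(k)/(\log V)^3\to\infty$.

When $\xi_k^2\le Ck$, part (ii) holds if $\max\mathcal K=o(n/\ell^6)$ and $V=o(n/\ell^7)$. For fixed $V$ and any basis, it reduces to $\max_k\xi_k^2\ell^3=o(n)$.

Part (iii) allows $\mathcal K$ to start at $1$. It holds for every $V$ if $b_k\ge ck^{-a}$ for some $a,c>0$, or if $\min\mathcal K/\ell^3\to\infty$.

The assumptions of [S] include $V=o(\min\mathcal K)$, $\max_kk\xi_k^2\ell^5=o(n)$ and alternative (c). They imply Assumptions 2.1 and 2.2.

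**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, there is a random variable $\Xi_n$, not depending on $k$, such that for every nonrandom sequence $k_n\in\mathcal K$,*
$$\min_{k\in\mathcal K}\frac{CV(k)-\Xi_n}{R_{n,V}(k)}\ge1-o_p(1),\qquad \frac{CV(k_n)-\Xi_n}{R_{n,V}(k_n)}=1+o_p(1).$$

A uniform lower bound and an upper bound at one dimension are all that model selection needs. They yield the main result.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2,*
$$\Delta(\hat h_{\hat k_V})\le(1+o_p(1))\min_{k\in\mathcal K}R_{n,V}(k)\le(C_V+o_p(1))\min_{k\in\mathcal K}\Delta(\hat h_k).$$
*Here $C_V\le1+1/(c_0(V-1))$, and $C_V=V/(V-1)$ for equal folds. In particular, if $V\to\infty$, then $\Delta(\hat h_{\hat k_V})/\min_{k\in\mathcal K}\Delta(\hat h_k)\to1$ in probability.*

**Remark 2.2.** Suppose that $b_k\asymp k^{-4}$ for a spline basis, so that the best dimension has order $n^{1/5}$. If $\mathcal K$ contains that dimension, [S] permits at most $o(n^{1/5})$ folds. Theorem 2.3 permits folds of only $\log^8n$ observations each.

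**Remark 2.3.** Suppose in addition that $\inf_{h\in\mathcal H_k}\|h-h_0\|_2\le Ck^{-\gamma}$ and that $\mathcal K$ contains a dimension of order $n^{1/(1+2\gamma)}$. Then $\Delta(\hat h_{\hat k_V})=O_p(n^{-2\gamma/(1+2\gamma)})$. If $\|h_0\|_\infty\le B$, then (B.1) below gives the $L_2$ rate $n^{-\gamma/(1+2\gamma)}$ for $[\hat h_{\hat k_V}]_B$. When $\xi_k^2\le Ck$, one candidate set serves every $\gamma>0$.

The factor $C_V$ can be removed by mixing the cross-validation error with the training error. This type of bias correction is due to Fushiki (2011); see also Burman (1989). Let
$$\tilde k_V\in\arg\min_{k\in\mathcal K}\frac{2\,CV(k)+(C_V-1)L_n(\hat h_k)}{C_V+1}.\tag{2.1}$$

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, $\Delta(\hat h_{\tilde k_V})/\min_{k\in\mathcal K}\Delta(\hat h_k)\to1$ in probability, whether or not $V$ diverges.*

## 3 Examples

In this section, $\tau=1/2$, $X$ is uniform on $[0,1]$, and $u$ is uniform on $[-1,1]$ and independent of $X$.

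The first example shows that the constant in Theorem 2.3 is sharp. For least squares histograms, the suboptimality of fixed $V$ was shown by Arlot (2008).

**Proposition 3.1.** *Fix $V\ge2$ and $1<\theta<V/(V-1)$. Use the cosine basis, equal folds and $\mathcal K=\{1,\dots,\lfloor n^{1/3}\rfloor\}$. There is a continuous $h_0$ for which Assumptions 2.1 and 2.2 hold and, along a subsequence, the ratio in (1.3) is at least $\theta-o_p(1)$.*

The second example shows that Theorem 2.3, which allows any choice of minimizers, does not extend to $V=n$. It uses a parity rule, a familiar device for defeating leave-one-out estimates.

**Proposition 3.2.** *Fix an integer $A\ge2$. Let $h_0=0$ and $V=n$, and let $\mathcal H_k$ consist of the step functions on $k$ equal cells. Take $\mathcal K=\{k_1,k_2\}$, where $k_1=\lceil n^{1/4}\rceil$ and $k_2=Ak_1$. All assumptions except 2.2(ii) hold. For some choice of minimizers that is symmetric in the training observations, the ratio in (1.3) exceeds $A-1/2$ with probability at least $1/2-o(1)$.*

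## 4 Conclusion

For bases with $\xi_k^2\le Ck$, and under the remaining conditions of Section 2, the oracle inequality (1.3) holds with both the number of folds and the number of terms within a power of $\log n$ of the sample size. Its constant is sharp for a fixed number of equal folds, and the correction (2.1) reduces it to one.

We do not claim that the powers of $\log n$ are optimal. We also leave open whether leave-one-out cross-validation is optimal when minimizers are unique or are chosen by a conventional rule.

## References

[S] The source paper, on $V$-fold cross-validated series quantile estimators. The copy used here has no title page. We believe it to be D. Chetverikov and Z. Liao, "On the Optimality of Cross-Validated Series Quantile Estimators," working paper.

Andrews, D. (1991): "Asymptotic Optimality of Generalized $C_L$, Cross-Validation, and Generalized Cross-Validation in Regression with Heteroskedastic Errors," *J. Econometrics*, 47.

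Anthony, M. and Shawe-Taylor, J. (1993): "A Result of Vapnik with Applications," *Discrete Appl. Math.*, 47.

Arlot, S. (2008): "V-fold Cross-Validation Improved: V-fold Penalization," arXiv:0802.0566.

Arlot, S. and Lerasle, M. (2016): "Choice of V for V-Fold Cross-Validation in Least-Squares Density Estimation," *JMLR*, 17.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019): "Conditional Quantile Processes Based on Series or Many Regressors," *J. Econometrics*, 213.

Bourgain, J., Lindenstrauss, J. and Milman, V. (1989): "Approximation of Zonoids by Zonotopes," *Acta Math.*, 162.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020): "Sharper Bounds for Uniformly Stable Algorithms," *COLT*.

Burman, P. (1989): "A Comparative Study of Ordinary Cross-Validation, v-fold Cross-Validation and the Repeated Learning-Testing Methods," *Biometrika*, 76.

Dai, F., Prymak, A., Shadrin, A., Temlyakov, V. and Tikhonov, S. (2020): "Entropy Numbers and Marcinkiewicz-Type Discretization Theorem," arXiv:2001.10636.

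Feldman, V. and Vondrák, J. (2019): "High Probability Generalization Bounds for Uniformly Stable Algorithms with Nearly Optimal Rate," *COLT*.

Freedman, D. (1975): "On Tail Probabilities for Martingales," *Ann. Probab.*, 3.

Fushiki, T. (2011): "Estimation of Prediction Error by Using K-fold Cross-Validation," *Stat. Comput.*, 21.

Giessing, A. and He, X. (2019): "On the Predictive Risk in Misspecified Quantile Regression," *J. Econometrics*, 213.

Kearns, M. and Ron, D. (1999): "Algorithmic Stability and Sanity-Check Bounds for Leave-One-Out Cross-Validation," *Neural Comput.*, 11.

Klein, T. and Rio, E. (2005): "Concentration around the Mean for Maxima of Empirical Processes," *Ann. Probab.*, 33.

Ledoux, M. and Talagrand, M. (1991): *Probability in Banach Spaces*, Springer.

Li, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Ann. Statist.*, 15.

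Liang, T., Rakhlin, A. and Sridharan, K. (2015): "Learning with Square Loss: Localization through Offset Rademacher Complexity," *COLT*.

Navarro, F. and Saumard, A. (2017): "Slope Heuristics and V-Fold Model Selection in Heteroscedastic Regression Using Strongly Localized Bases," *ESAIM Probab. Stat.*, 21.

van der Vaart, A., Dudoit, S. and van der Laan, M. (2006): "Oracle Inequalities for Multi-fold Cross Validation," *Statist. Decisions*, 24.

Zou, H., Rahnama Rad, K. and Maleki, A. (2026): "A Stability Theory of Cross-Validation: Bias and Variance in High Dimensions," arXiv:2612.22189.

## Appendix

Throughout, $n$ is large. Constants $c,C$ do not depend on $n$, $k$, $V$ or the small parameters $\epsilon,\eta$. Terms $o(\cdot)$ are nonrandom and uniform over $k\in\mathcal K$. We write $\mathbb P$ for integration over a new observation $Z=(Y,X)$, and $\mathbb P_S$ for the average over the observations indexed by $S$.

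When $k$ is fixed, we drop it from $\xi_k,b_k,v_k$ and put
$$R=R_n(k),\quad s=nR,\quad \nu=\min\{s^{1/3},20\ell\},\quad r=h_{0,k}-h_0,\quad e=Y-h_{0,k}(X).$$
Then $v\asymp k$, $k\le Cs$ and $R\le C$. For $g\in\mathcal H_k$, let
$$\lambda(Z,g)=\rho_\tau(e-g(X))-\rho_\tau(e),\qquad D(g)=\mathbb P\lambda(\cdot,g)=\Delta(h_{0,k}+g)-b.$$
A *fit on $S$* is any minimizer of $\mathbb P_S\lambda(\cdot,g)$ over $\mathcal H_k$.

Put $\hat g_{-j}=\hat h_{-j,k}-h_{0,k}$, $m=n/V$, and $w_i=1/(Vn_j)$ for $i\in I_j$. Then $n_j\asymp m$ and $w_i\le C/n$. Define
$$T_k=\frac1V\sum_j\mathbb P_{I_j}\lambda(\cdot,\hat g_{-j})=CV(k)-\sum_iw_i\rho_{\tau,i}(h_{0,k}).$$

An event is *likely* if its complement has probability at most $C\exp(-\nu)$. Let $s_*=n\min_kR_n(k)$. Since $s\ge\max(s_*,ck)$ and $|\mathcal K|\le n$,
$$\sum_{k\in\mathcal K}\exp(-\nu)\le C\exp(-s_*^{1/3}/2)+n^{-19}.\tag{A.1}$$
This is $o(1)$ under the conditions of Theorem 2.1, and $o(V^{-2})$ under Assumption 2.2.

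### A Proofs of the Main Results

**Proof of Theorem 2.1.** Apply Lemma B.3 with $S=I$, and take a union bound using (A.1). ∎

**Proof of Theorem 2.2.** Let $k^*$ minimize $R_n$, and set $\Xi_n=\sum_iw_i\rho_{\tau,i}(h_{0,k^*})-b_{k^*}$. By Lemma B.4 and (A.1),
$$CV(k)-\Xi_n=b_k+T_k+o_p(R_n(k))$$
uniformly in $k$. Lemma B.6 and (A.1) now give the first claim.

For the second, take $k=k_n$ and a small $\epsilon>0$. Define $\tilde T$ like $T_k$, but replace $\hat g_{-j}$ by $0$ whenever $D(\hat g_{-j})>v/n_{-j}+\epsilon R$. By Lemma B.3, $\Pr(\tilde T\ne T_k)\to0$.

Let $\Lambda=(\tilde T-C_Vv/n)/R$. Each fold is independent of its training sample, so $E\Lambda\le\epsilon$. By Jensen's inequality over the folds, (B.1) and (B.3),
$$E\Lambda^2\le C+C\frac{R+\xi^2R^2}{mR^2}\le CV.$$
Lemmas B.3 and B.6 give $\Pr(\Lambda<-C\epsilon)=o(1/V)$. By the Cauchy–Schwarz inequality, the negative part of $\Lambda$ has mean at most $C\epsilon+o(1)$. Hence $E|\Lambda|\le C\epsilon+o(1)$. As $\epsilon$ is arbitrary, $T_k=C_Vv/n+o_p(R)$. ∎

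**Proof of Theorem 2.3.** Let $k_n$ minimize $R_{n,V}$. Since $CV(\hat k_V)\le CV(k_n)$, Theorem 2.2 gives
$$R_{n,V}(\hat k_V)\le(1+o_p(1))\min_kR_{n,V}(k).\tag{A.2}$$
Combine this with Theorem 2.1 and $R_n\le R_{n,V}\le C_VR_n$. The bound on $C_V$ follows from $n_{-j}\ge c_0(V-1)n_j$. ∎

**Proof of Theorem 2.4.** Theorem 2.1 and Lemma B.4 with weights $1/n$ give
$$L_n(\hat h_k)=\Xi_n'+b_k-v_k/n+o_p(R_n(k))$$
uniformly in $k$, where $\Xi_n'$ does not depend on $k$. Since $2C_V-(C_V-1)=C_V+1$, the criterion (2.1) satisfies both conclusions of Theorem 2.2 with $R_n$ in place of $R_{n,V}$. The preceding proof then applies. ∎

**Proof of Proposition 3.1.** Here $v_k=k/4$ and $\Delta(h)=\mathbb P\varphi(h-h_0)$, where $\varphi$ is convex and $\varphi(y)=y^2/4$ on $[-1,1]$. Let $(\phi_j)$ be the orthonormal cosine basis. Put
$$k_l=2^{2^l},\qquad N_l=Vk_l^4,\qquad a_l=(\theta k_l/N_l)^{1/2},\qquad h_0=\sum_{l\ge l_0}a_l\phi_{k_l},$$
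with $l_0$ chosen so that $\sqrt2\sum_{l\ge l_0}a_l<1$.

The truncated series satisfies the first-order condition for $h_{0,k}$. Thus $b_k=\frac14\sum_{k_l>k}a_l^2>0$ for every $k$, which implies $s_*\to\infty$. The other assumptions hold because the spaces are nested and $\xi_k^2\le2k$.

At $n=N_l$ we have $4nR_{n,V}(k_{l-1})=(\theta+o(1))k_l$, whereas $4nR_{n,V}(k)\ge C_Vk_l$ for $k\ge k_l$. By (A.2), $\hat k_V<k_l$ with probability tending to one. On that event, $4n\Delta(\hat h_{\hat k_V})\ge\theta k_l$. Finally, $4n\Delta(\hat h_{k_l})=(1+o_p(1))k_l$ by Theorem 2.1. ∎

**Proof of Proposition 3.2.** A minimizer takes a sample median in each cell. For $k_2$, choose upper medians if the product of the signs of all training responses is positive, and lower medians otherwise. For $k_1$, reverse this rule.

The event $\mathcal A=\{\prod_{i\le n}\operatorname{sign}Y_i=1\}$ has probability $1/2$. On $\mathcal A$, the training product with observation $i$ omitted equals $\operatorname{sign}Y_i$. Let $CV^\circ$ be the criterion computed with $\operatorname{sign}Y_i$ in place of that product, so that $CV=CV^\circ$ on $\mathcal A$.

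Given the covariates, $n[CV^\circ(k)-L_n(\hat h_k)]$ is a sum of independent cell contributions. With probability tending to one, every cell count $N$ exceeds $\sqrt n$. Spacings of the ordered responses in a cell have mean $2/(N+1)$ and second moment $O(N^{-2})$.

- If $N$ is even, the contribution is $N/4$ times the middle spacing. Its mean tends to $1/2$.
- If $N$ is odd, let $d_-$ and $d_+$ be the spacings just below and above the median. Consider a response outside the closed interval between $0$ and the median. It contributes zero for $k_2$. For $k_1$, it contributes $d_-/2$ if it is above the median and $d_+/2$ if it is below. Each remaining response contributes at most $(d_-+d_+)/2$, and their number has second moment $O(N)$. The mean contribution of the cell therefore tends to $0$ for $k_2$ and to $1$ for $k_1$.

All cell contributions have bounded second moments. For the counts $N,N'$ of distinct cells, $E(-1)^N=(1-2/k)^n\to0$ and $E(-1)^{N+N'}=(1-4/k)^n\to0$. Thus $k/2+o_p(k)$ cells have even counts.

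Theorem 2.1 gives $n[L_n(\hat h_k)-L_n(0)]=-k/4+o_p(k)$. It follows that
$$n[CV^\circ(k_1)-L_n(0)]=k_1/2+o_p(k_1),\qquad n[CV^\circ(k_2)-L_n(0)]=o_p(k_1).$$
Hence $k_2$ is selected with probability at least $1/2-o(1)$. By Theorem 2.1, $\Delta(\hat h_{k_2})/\Delta(\hat h_{k_1})\to A$ in probability. ∎

### B Auxiliary Lemmas

The conditions of Theorem 2.1 are in force throughout. Besides symmetrization and contraction (Ledoux and Talagrand, 1991), we use four standard results.

1. *Bernstein–Freedman* (Freedman, 1975). Consider a martingale starting at zero with increments bounded by $B$. The probability that it exceeds $C(\sigma\sqrt y+By)$ in absolute value while its predictable variance is at most $\sigma^2$ is at most $2\exp(-y)$.
2. *Talagrand* (see Klein and Rio, 2005). Let $W=\sup_\phi|\sum_{i\le N}\phi(Z_i)|$, over a separable class of centered functions bounded by $B$ with variances at most $\sigma^2$. With probability at least $1-2\exp(-y)$, we have $|W-EW|\le C(\sqrt{y(N\sigma^2+B\,EW)}+By)$.
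3. *Relative VC inequality* (Anthony and Shawe-Taylor, 1993). Suppose that a class of sets cuts at most $\mathcal N$ subsets from any $2|S|$ points. With probability at least $1-\alpha$, every set $F$ in the class satisfies $\mathbb P(F)\le2\mathbb P_S(F)+4\log(4\mathcal N/\alpha)/|S|$.
4. *Dual Sudakov* (Ledoux and Talagrand, 1991, Section 3.3). For a norm $|\cdot|_*$ on $\mathbb R^k$ and a standard Gaussian vector $\gamma$, the Euclidean unit ball is covered by at most $\exp(C(E|\gamma|_*/a)^2)$ balls of $*$-radius $a$.

Put $p=Q_k^{-1/2}P_k$, $H_t(g)=\mathbb P\min(g^2/t,|g|)$ and $H=H_1$. Note that $H(g+g')\le4H(g)+4H(g')$.

Let $F(\cdot\mid x)$ be the conditional distribution function of $u$. Then $\Delta(h)=\mathbb P\int_0^{h-h_0}(F(y\mid X)-\tau)\,dy$ and $|F(y\mid x)-\tau|\asymp\min(|y|,1)$. Hence
$$\Delta(h)\asymp H(h-h_0),\qquad H(g)+H(g+r)\le C(D(g)+R).\tag{B.1}$$
Every bounded $g$ satisfies
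$$\|g\|_2^2\le\max(t,\|g\|_\infty)H_t(g).\tag{B.2}$$
For $g\in\mathcal H_k$ we also have $\|g\|_\infty\le\xi\|g\|_2$, and therefore
$$\|g\|_\infty\le\max(t,\xi^2H_t(g)),\qquad \|g\|_2^2\le tH_t(g)+\xi^2H_t(g)^2.\tag{B.3}$$

The entropy recursion in the first lemma follows Bourgain, Lindenstrauss and Milman (1989) and Dai et al. (2020). For symmetrization with an offset, see Liang, Rakhlin and Sridharan (2015).

**Lemma B.1.** *For every $z$, let $\chi(z,\cdot)$ be 1-Lipschitz and vanish on $[-t,t]$. Suppose that $\mu/t\le n^2$, $0<\eta\le1/4$ and $N=|S|\ge\eta^{-4}\xi^2\ell^2$. With probability at least $1-Cn^{-20}$,*
$$\sup_{g\in\mathcal H_k:\,H_t(g)\le\mu}|(\mathbb P_S-\mathbb P)\chi(Z,g(X))|\le C\eta\mu.$$

*Proof.* Rescale so that $t=1$, and call the class $\mathcal G$. By (B.3), we may assume that $\xi^2\mu>1$. Then $\|g\|_\infty\le\xi^2\mu$ on $\mathcal G$.

*Entropy.* Fix $2N$ points $x_i$. Let $q=\log(2n)$ and $|g|_*=\max(\|g\|_q,\max_i|g(x_i)|)$. Then $E|\gamma'p|_*\le C\xi\sqrt\ell$.

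For $g\in\mathcal H_k$, the set $\{|g|>3|g|_*\}$ has measure at most $3^{-q}\le1/(2\xi^2)$. It therefore carries at most half of $\|g\|_2^2$, so
$$\|g\|_2^2\le2\max(1,3|g|_*)H(g).$$
Thus a subset of $\mathcal G$ with $*$-diameter at most $2a$ has squared $L_2$-diameter at most $C(1+a)\mu$. By dual Sudakov, it splits into at most $\exp(C\xi^2\ell\mu(a^{-1}+a^{-2}))$ sets of $*$-diameter at most $a$.

Iterate over dyadic values of $a$. For any $T\ge1$, this partitions $\mathcal G$ into at most $\exp(E_T)$ cells of $*$-diameter at most $\eta T$, where $E_T=C\xi^2\ell\mu/(\eta^2T)$.

*Deviation.* For $T=1,2,4,\dots$ with $T\le\xi^2\mu$, put
$$\chi_T(g)=\chi(Z,[g]_{2T})-\chi(Z,[g]_T),\qquad \phi_T(g)=T1\{|g|>T/4\}.$$
There are at most $C\ell$ such $T$, and $\chi=\sum_T\chi_T$ on $\mathcal G$. Each $\chi_T$ is 1-Lipschitz in the value of $g$, and $|\chi_T(g)|\le T1\{|g|>T\}$. For either sign, let
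$$W=\sup_{g\in\mathcal G}\{\pm(\mathbb P_S-\mathbb P)\chi_T(g)-4\eta\mathbb P\phi_T(g)\}.$$
By Jensen's inequality, replacing $\mathbb P$ by an independent copy $\mathbb P_S'$ of $\mathbb P_S$ can only increase $E\exp(\eta NW/(4T))$.

Use the partition associated with the combined $2N$ points. Let $g'$ represent the cell of $g$, and put $\beta=T1\{|g'|>T/2\}$. At these points,
$$|\chi_T(g)-\chi_T(g')|\le\eta\beta,\qquad |\chi_T(g')|\le\beta\le\phi_T(g).$$
After the replacement, the expression in braces is therefore at most
$$(\mathbb P_S-\mathbb P_S')\kappa-\eta(\mathbb P_S+\mathbb P_S')\beta,\qquad \kappa=\pm\chi_T(g')+2\eta\beta.$$

Swap paired observations at random, which leaves the partition unchanged. Since $\kappa^2\le4T\beta$ and $\cosh y\le\exp(y^2/2)$, each cell contributes at most one to the exponential moment. Thus $E\exp(\eta NW/(4T))\le\exp(E_T)$. With probability at least $1-n^{-21}$,
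$$W\le\frac{4T(E_T+21\ell)}{\eta N}\le\frac{C\xi^2\ell\mu}{\eta^3N}\le\frac{C\eta\mu}\ell.$$
Sum over $T$, using $\sum_T\mathbb P\phi_T(g)\le CH(g)$. ∎

**Lemma B.2.** *Let $|\theta(Z)|\le1$, and let $\Omega$ be a nonrandom matrix with $\|\Omega\|\le C$. Suppose that $|S|\le M$ and $\xi^2\ell\le M\le n$. Put $\zeta=\Omega\sum_{i\in S}(\theta(Z_i)p(X_i)-\mathbb P\theta p)$. It is likely that*

(a) $\|\zeta\|=(E\|\zeta\|^2)^{1/2}+O(\sqrt M s^{1/3})\le C\sqrt{Ms}$.

*With probability at least $1-Cn^{-20}$,*

(b) *$|\zeta'p|\le C\xi\sqrt{M\ell}$ outside a set of $\mathbb P$-measure at most $n^{-20}$;*

(c) *$|\mathbb P[(\zeta'p)g]|\le\|\zeta\|\sqrt{tH_t(g)}+C\xi\sqrt{M\ell}\,H_t(g)$ for all $g\in\mathcal H_k$ and $t>0$.*

When $\Omega$ is the identity, the left side of (c) equals $|S|\,|(\mathbb P_S-\mathbb P)\theta g|$.

*Proof.* For (a), apply Talagrand's inequality to $\|\zeta\|$. The envelope is $C\xi$, the total variance is at most $CM$, and $E\|\zeta\|^2\le CMk\le CMs$. Since $\xi\nu\le C\sqrt{M\nu}$, the deviation from the mean is likely at most $C\sqrt M(\nu s)^{1/4}\le C\sqrt Ms^{1/3}$. Integrating the tail gives the same bound for the standard deviation.

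For (b), fix $x$. The summands of $\zeta'p(x)$ are bounded by $C\xi^2$ and have variance at most $C\xi^2$. Bernstein's inequality gives the bound at $x$ with probability at least $1-2n^{-40}$. Now use Fubini's theorem and Markov's inequality.

For (c), use the Cauchy–Schwarz inequality on $\{|g|\le t\}$ and (b) on $\{|g|>t\}$. On the latter set, $|g|\le\xi^2H_t(g)$ by (B.3). Since $\|\zeta'p\|_\infty\le Cn^2$, the exceptional set contributes at most $Cn^{-17}H_t(g)$. ∎

**Lemma B.3.** *Fix $\epsilon>0$, and let $N=|S|\ge cn$. It is likely that every fit $\hat g$ on $S$ satisfies*
$$|D(\hat g)-v/N|\le\epsilon R,\qquad |\mathbb P_S\lambda(\cdot,\hat g)+v/N|\le\epsilon R.$$

*Proof.* Write $\lambda(Z,g)=-\psi(e)g+q(e,g)$. The function $q(e,\cdot)$ is nonnegative and 1-Lipschitz, and it vanishes on $[-|e|,|e|]$. The first-order condition $\mathbb P\psi(e)p=0$ gives $D(g)=\mathbb Pq(e,g)$.

For a constant $K$, let $\mathcal G=\{g\in\mathcal H_k:D(g)\le KR\}$. This set is convex and compact, and $H(g)\le C(K+1)R$ on it. Fix a small $\eta>0$. We work on the intersection of the likely events below.

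*Step 1: the remainder.* We claim that
$$\sup_{g\in\mathcal G}|(\mathbb P_S-\mathbb P)q(e,g)|\le C_K\sqrt\eta\,R.\tag{B.4}$$
For the part $q1\{|e|>\eta\}$, Lemma B.1 with $t=\eta$ gives the bound $C_K(\xi^2\ell^2/N)^{1/4}R/\eta=o(R)$.

For the other part, symmetrization and contraction bound the expected supremum by $4E\sup_{\mathcal G}|\mathbb P_S\theta g|$, where $\theta$ is $1\{|e|\le\eta\}$ times an independent random sign. By Lemma B.2(c), this is at most $C_K\sqrt{\eta kR/N}+o(R)$.

The class has envelope $B=1+C_K\xi^2R$ and variances at most $C_KBR$. As $B\nu/n=o(R)$, Talagrand's inequality proves (B.4).

*Step 2: the linear term.* Let $J=\mathbb Pf_0pp'$ and $G=p'J^{-1}\mathbb P_S[\psi(e)p]$. Then $\mathbb P_S\psi(e)g=\mathbb Pf_0Gg$ for $g\in\mathcal H_k$.

We have $|E[\psi(e)^2\mid X]-\tau(1-\tau)|\le C\min(1,|r|)$. Hence $\operatorname{tr}(J^{-1}\mathbb P\psi(e)^2pp')$ differs from $2v$ by at most $C\xi\sqrt{kb}=o(s)$. Lemma B.2(a) with $\Omega=J^{-1/2}$ gives
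$$\tfrac12\mathbb Pf_0G^2=v/N+o(R).\tag{B.5}$$
Part (b) with $\Omega=J^{-1}$ gives $|G|=o(1)$ outside a set of measure $n^{-20}$.

*Step 3: localization.* Lemma B.2 gives $|\mathbb P_S\psi(e)g|\le C\sqrt{K+1}\,R+o(R)$ on $\mathcal G$. Choose $K$ large and then $\eta$ small. By (B.4), $\mathbb P_S\lambda(\cdot,g)>0$ whenever $D(g)=KR$. Convexity places every fit in $\mathcal G$. Since $D(G)\le C\|G\|_2^2\le CR$, we may also assume that $G\in\mathcal G$. The constant $K$ is now fixed.

*Step 4: expansion.* For $g\in\mathcal G$, let $\mathcal E=\{|g|>\eta\}\cup\{|r|>\eta\}$. By (B.1), $\mathbb P(\mathcal E)\le CR/\eta^2$ and $\mathbb P|g|1_{\mathcal E}\le CR/\eta$. Both $G$ and $g$ are bounded by $Cn$, so Step 2 yields
$$\mathbb P(G^2+|Gg|)1_{\mathcal E}=o(R).$$
Off $\mathcal E$, we have $|E[q(e,g)\mid X]-f_0g^2/2|\le\varpi(2\eta)g^2$. Therefore
$$D(g)=\tfrac12\mathbb Pf_0g^21_{\mathcal E^c}+\mathbb Pq(e,g)1_{\mathcal E}+O(\varpi(2\eta)R).\tag{B.6}$$

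Put $\eta'=\sqrt\eta+\varpi(2\eta)$ and
$$\Theta(g)=\tfrac12\mathbb Pf_0(g-G)^21_{\mathcal E^c}+\mathbb Pq(e,g)1_{\mathcal E}\ge0.$$
By (B.4)–(B.6), uniformly on $\mathcal G$,
$$\mathbb P_S\lambda(\cdot,g)=-v/N+\Theta(g)+O(\eta'R).$$
Since $E[q(e,G)\mid X]\le CG^2$, we have $\Theta(G)=o(R)$. Thus the minimum is $-v/N+O(\eta'R)$, and $\Theta(\hat g)\le C\eta'R$. Equations (B.5) and (B.6) and the triangle inequality give $D(\hat g)=v/N+O(\sqrt{\eta'}R)$. Take $\eta$ small enough. ∎

**Lemma B.4.** *Let $k^*$ minimize $R_n$, and let nonrandom weights $0\le w_i\le C/n$ sum to one. It is likely that*
$$\sum_iw_i[\rho_{\tau,i}(h_{0,k})-\rho_{\tau,i}(h_{0,k^*})]=b_k-b_{k^*}+o(R).$$

*Proof.* Let $g=h_{0,k}-h_{0,k^*}$, so that $H(g)\le CR$. We claim that $\|g\|_\infty\le B=C(\sqrt s+s/\ell^2)$.

Under Assumption 2.1(iv)(c), this is immediate. Under (a), apply (B.3) in the larger of the two spaces. Under (b), $|h_{0,k}|>2\|h_0\|_\infty+2$ implies $|r|>1$ and $|h_{0,k}|\le2|r|$. Hence
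$$\|h_{0,k}\|_\infty^2\le\xi^2\|h_{0,k}\|_2^2\le C\xi^2(1+b\|h_{0,k}\|_\infty).$$
So $\|h_{0,k}\|_\infty\le C(\xi+\xi^2b)\le C(\sqrt s+s/\ell^2)$. The same bound holds for $k^*$, because $s_*\le s$.

By (B.2) and Bernstein's inequality, the error is likely at most $C(\sqrt{BR\nu/n}+B\nu/n)$. This is $o(R)$ because $B\nu=o(s)$. ∎

**Lemma B.5.** *There is a constant $C_1$ with the following property. Let $S\subset S'$, $|S|\ge cn$, $|S'\setminus S|\le M$ and $C_1\xi^2\ell^3\le M\le n$. Let $g$ be a fit on $S$ determined by the data in $S$, and let $g'$ be any fit on $S'$. With $\delta=g'-g$ and $t=M/(n\ell)$, it is likely that*
$$H_t(\delta)\le CR\ell,\qquad \|\delta\|_2^2\le C(MR/n+\xi^2R^2\ell^2).$$

*Proof.* By Lemma B.3, we may assume that $H(g+r)$, $H(g'+r)$ and $H(\delta)$ are at most $CR$. Define
$$\Gamma=\lambda(Z,g)+\lambda(Z,g')-2\lambda\Big(Z,\frac{g+g'}2\Big)=\Big(\frac{|\delta|}2-\Big|e-\frac{g+g'}2\Big|\Big)_+.$$
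For $a>0$, the set $\{\Gamma>a\}$ is the union of $\{g+a<e<g'-a\}$ and $\{g'+a<e<g-a\}$. It is built from four half-spaces in $(p(X),e)$. As $g,g',a$ vary, these sets therefore have $\log\mathcal N\le Ck\ell$. Integrating the relative VC inequality over $a\in(0,t)$ gives
$$\mathbb P\min(\Gamma,t)\le2\mathbb P_S\Gamma+CtR\ell.$$

Choose $\eta_0>0$ such that $f(y\mid x)\ge c$ for $|y|\le\eta_0$. At covariate values where $\max(|g+r|,|g'+r|)\le\eta_0$, the event $\Gamma\ge|\delta|/4$ has conditional probability at least $c|\delta|$. The integral of $|\delta|$ over the other covariate values is at most $C(H(g+r)+H(g'+r))\le CR$. Hence
$$H_t(\delta)\le C\mathbb P_S\Gamma/t+CR\ell.\tag{B.7}$$

Use in turn the minimality of $g$, the minimality of $g'$, and convexity. With $\theta=\psi(e-g)$,
$$\sum_S\Gamma\le\sum_S[\lambda(\cdot,g')-\lambda(\cdot,g)]\le\sum_{S'\setminus S}[\lambda(\cdot,g)-\lambda(\cdot,g')]\le\sum_{S'\setminus S}\theta\delta.$$
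Moreover,
$$|\mathbb P\theta\delta|\le C\mathbb P[\min(1,|g+r|)|\delta|]\le C(H(g+r)+H(\delta))\le CR.$$
Conditionally on the data in $S$, Lemma B.2 applies to $S'\setminus S$. It bounds the last sum by $C(MR+\sqrt{MstH_t(\delta)}+\xi\sqrt{M\ell}\,H_t(\delta))$. Substituting in (B.7) gives
$$H_t(\delta)\le CR\ell+C\sqrt{R\ell H_t(\delta)}+C\sqrt{\xi^2\ell^3/M}\,H_t(\delta).$$
For $C_1$ large, this proves the first claim. The second follows from (B.3). ∎

**Lemma B.6.** *Under Assumptions 2.1 and 2.2, for every small fixed $\epsilon>0$,*
$$\Pr(T_k<C_Vv/n-C\epsilon R)\le CV\exp(-\nu)+Cn^{-16}.$$

*Proof.* *Step 1: merged folds.* Let $\mathcal P_0=\{I\}$. Obtain $\mathcal P_d$ by splitting each block of $\mathcal P_{d-1}$ into two unions of folds whose numbers of folds differ by at most one. Single folds are not split.

For $1\le d\le\bar d=\lceil\log_2V\rceil$, the blocks have size of order $M_d=n2^{-d}$, and their complements have size at least $cn$. The blocks of $\mathcal P_{\bar d}$ are the folds.

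Set $g_I=0$ and $g_{I_j}=\hat g_{-j}$. For any other block $A$, let $g_A$ be the fit on $A^c$ of smallest $L_2$-norm. Define
$$\Psi_d=\sum_{A\in\mathcal P_d}\sum_{i\in A}w_i[\lambda(Z_i,g_A)-D(g_A)],\qquad \Psi_0=0.$$

Suppose that $M_d\ge\xi^2\ell^3/(2\epsilon^2)$. Let $A\in\mathcal P_d$ have parent $A'$, and put $\delta=g_A-g_{A'}$. It is likely that
$$\|\delta\|_2\le C(\sqrt{M_dR/n}+\xi R\ell).$$
This follows from Lemma B.5 when $d\ge2$, and from Lemma B.3 and (B.3) when $d=1$.

Both functions are independent of the data in $A$, and $\nu\|\delta\|_\infty\le C\sqrt{M_d\nu}\,\|\delta\|_2$. By Bernstein's inequality, the contribution of $A$ to $\Psi_d-\Psi_{d-1}$ is likely at most $Cn^{-1}\sqrt{M_d\nu}\,\|\delta\|_2$ in absolute value. There are at most $n/M_d$ blocks, so
$$|\Psi_d-\Psi_{d-1}|\le CR\big(s^{-1/3}+\sqrt{\xi^2\ell^3/M_d}\big).$$
Sum over the levels and use Assumption 2.2(iii). Outside an event of probability $CV\exp(-\nu)$,
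$$|\Psi_d|\le CR(s^{-1/3}\log V+\epsilon)\le C\epsilon R.\tag{B.8}$$
If $m\ge\xi^2\ell^3/\epsilon^2$, take $d=\bar d$. Lemma B.3 then completes the proof.

*Step 2: small folds.* Suppose now that $m<\xi^2\ell^3/\epsilon^2$. Assumption 2.2(ii) forces $\xi^2\ell^6=o(n)$ and $\xi^2\ell^7=o(mk)$. Hence $k/\ell^4\to\infty$, $\nu=20\ell$ and $C_V=1+o(1)$.

Choose $d$ so that $M=M_d$ lies in $[\xi^2\ell^6/\epsilon^4,\,2\xi^2\ell^6/\epsilon^4)$. Then
$$M=o(n),\qquad M\ell=o(ms),\qquad m\ell^3\le\epsilon^2M.\tag{B.9}$$
Fix $A\in\mathcal P_d$, and put $a(Z,g)=\lambda(Z,g)-\lambda(Z,g_A)$. By (B.8) and Lemma B.3, it suffices to show that
$$\sum_{I_j\subset A}\sum_{i\in I_j}nw_i\,a(Z_i,\hat g_{-j})\ge-C\epsilon MR\tag{B.10}$$
for every such $A$, outside an event of probability $Cn^{-16}$.

For $i\in I_j\subset A$, let $g^{(i)}$ be the fit on $I_{-j}\cup\{i\}$ of smallest $L_2$-norm. Put $t=M/(n\ell)$ and, for a large constant $C_2$,
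$$\mathcal G=\{g\in\mathcal H_k:\ H_t(g-g_A)\le C_2R\ell,\ \ |D(g)-D(g_A)|\le3\epsilon R\}.$$
This class depends only on the data outside $A$. By Lemmas B.3 and B.5, outside an event of probability $Cn^{-19}$, we have $D(g_A)\le CR$, and all these $\hat g_{-j}$ and $g^{(i)}$ belong to $\mathcal G$.

*Step 3: splitting the increment.* Define
$$a^\flat=[a]_{t|\psi(u)|},\qquad a^\sharp=a-a^\flat.$$
Let $g\in\mathcal G$ and $\delta=g-g_A$. Then $|a^\flat|\le\min(|\delta|,t)$ and $\mathbb P\min(\delta^2,t^2)\le CMR/n$.

As a function of $\delta(X)$, the remainder $a^\sharp$ is 1-Lipschitz and vanishes when $|\delta(X)|\le t\min(\tau,1-\tau)$. By the definition of $H_t$ and (B.3),
$$\mathbb P|a^\sharp|\le CR\ell,\qquad |a^\sharp|\le C\xi^2R\ell\le nR.\tag{B.11}$$

If $|u|>\max(|g+r|,|g_A+r|)$, then $a^\flat=-\psi(u)[\delta]_t$. The right side has mean zero. When $D(g_A)\le CR$, the Cauchy–Schwarz inequality therefore gives
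$$|\mathbb Pa^\flat|\le C\mathbb P[\min(|\delta|,t)\min(1,|g+r|+|g_A+r|)]\le CR\sqrt{M/n}=o(R).$$
Since $\mathbb Pa=D(g)-D(g_A)$, it follows that
$$|\mathbb Pa^\sharp(\cdot,g)|\le4\epsilon R\quad\text{for all }g\in\mathcal G.\tag{B.12}$$

*Step 4: the clipped part.* Condition on the data outside $I_j$. By Bernstein's inequality and (B.9), it is likely that
$$|\mathbb P_{I_j}a^\flat(\cdot,\hat g_{-j})|\le o(R)+CR\Big(\sqrt{\frac{M\ell}{ms}}+\frac M{ms}\Big)=o(R).$$
The clipped part thus contributes $o(MR)$ to (B.10).

*Step 5: the remainder.* Let $O_j=\sum_{i\in I_j}a^\sharp(Z_i,\hat g_{-j})$. By (B.9), (B.11) and Bernstein's inequality, it is likely that
$$|O_j|\le C(mR\ell+\xi^2R\ell^2)\le B:=C\epsilon^2MR/\ell^2.$$
Let $\tilde g^{(i)}=g^{(i)}$ if $g^{(i)}\in\mathcal G$, and $\tilde g^{(i)}=g_A$ otherwise. Put $U_j=\sum_{i\in I_j}a^\sharp(Z_i,\tilde g^{(i)})$.

Adding the two inequalities that express the minimality of $\hat g_{-j}$ and $g^{(i)}$ gives $\lambda(Z_i,g^{(i)})\le\lambda(Z_i,\hat g_{-j})$. For fixed $Z_i$, the remainder $a^\sharp$ is nondecreasing in $a$. Hence, on the events above,
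$$U_j\le O_j\le B,\qquad O_j\ge[U_j]_B.\tag{B.13}$$

Number the folds of $A$ consecutively and consider the first half of them. The other half is treated by reversing the numbering. For $i\in I_j$, let $A_i$ consist of $i$ and all later folds of $A$. Then $|A_i|\ge cM$.

Conditionally on the data outside $A$, apply Lemma B.1 on each $A_i$ to $a^\sharp$ and $|a^\sharp|$, with $\mu=CR\ell$ and $\eta=C\epsilon/\ell$. Together with (B.11) and (B.12), this gives
$$\mathbb P_{A_i}a^\sharp(\cdot,g)\ge-C\epsilon R,\qquad \mathbb P_{A_i}|a^\sharp(\cdot,g)|\le CR\ell\qquad\text{for all }g\in\mathcal G.\tag{B.14}$$
Let $\mathcal B$ be the event that (B.13) or (B.14) fails for some $i$ or $j$. Then $\Pr(\mathcal B)\le Cn^{-19}$.

Let $\mathcal F_j$ be generated by the data outside $A$, the unordered sample in $A$, and the observations in the first $j$ folds of $A$. The minimum-norm fit is a symmetric function of its training observations. So $\tilde g^{(i)}$ is determined by $\mathcal F_{j-1}$ and the observations in $I_j\setminus\{i\}$, and $U_j$ is $\mathcal F_j$-measurable.

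Given $\mathcal F_{j-1}$ and those observations, $Z_i$ is uniform on the unordered sample in $A_i$. Therefore
$$E[a^\sharp(Z_i,\tilde g^{(i)})\mid\mathcal F_{j-1}]=E[\mathbb P_{A_i}a^\sharp(\cdot,\tilde g^{(i)})\mid\mathcal F_{j-1}],$$
and the same identity holds for $|a^\sharp|$.

By Markov's inequality, $\Pr(\mathcal B\mid\mathcal F_{j-1})\le n^{-2}$ outside an event of probability $Cn^{-17}$. When this bound holds, use (B.13) and (B.14) off $\mathcal B$, and (B.11) on $\mathcal B$. This gives
$$E\big[[U_j]_B\mid\mathcal F_{j-1}\big]\ge-C\epsilon mR,\qquad E\big[[U_j]_B^2\mid\mathcal F_{j-1}\big]\le CBmR\ell.$$

There are at most $CM/m$ folds in $A$, and the weights $nw_i=m/n_j$ are bounded. Freedman's inequality and (B.13) give, outside a further event of probability $Cn^{-20}$,
$$\sum_j\frac m{n_j}O_j\ge-C\epsilon MR-C\sqrt{BMR\ell^2}-CB\ell\ge-C\epsilon MR.$$

Adding the two halves and Step 4 proves (B.10). There are at most $n$ blocks and $n$ folds in total, so the exceptional probabilities sum to at most $Cn^{-16}$. ∎
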